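# Approximating the Number of Equivalence Queries is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Angluin's model of learning from equivalence queries is the mistake-bound model with one more rule: the learner's hypotheses must come from a given class. A known combinatorial dimension determines the optimal number of queries up to a logarithmic factor, and a greedy learner comes within that factor. We show that doing better by more than a constant factor is **PSPACE**-hard. For some $c>0$ it is **PSPACE**-hard to approximate the optimum within a factor of $c\log N$, even if the concept class and the hypothesis class are given as incidence matrices of size $N$. For proper learning, where the two classes coincide, the problem is **PSPACE**-complete and remains hard within a constant factor $1+\varepsilon$. Its exact version is **EXPSPACE**-complete for classes given as circuits. Any learner that stays within these factors of the optimum is **PSPACE**-hard under randomized reductions.

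## 1 Introduction

In 1988 Angluin [1] and Littlestone [14] described two closely related learning games. In both, the learner holds a hypothesis about an unknown concept and is charged whenever the teacher exhibits a point on which it is wrong. Littlestone's learner may use any hypothesis. Angluin's learner has to choose from a hypothesis class $\mathcal H$, and is called *proper* if $\mathcal H$ is the concept class $\mathcal C$ itself.

The value of Littlestone's game is the K-dimension, now usually called the Littlestone dimension. Schaefer [21] proved that deciding it is **PSPACE**-complete for classes given as circuits. For incidence matrices the problem lies in **NP** and can be solved in quasi-polynomial time. Frances and Litman [11], Manurangsi and Rubinstein [17], and Manurangsi [16] proved hardness results at that level.

No dimension is known to give the value of Angluin's game. Her approximate fingerprints [2] led to the strong consistency dimension of Balcázar, Castro, Guijarro and Simon [4], which determines the value up to a factor of about $\ln|\mathcal C|$. Chase and Freitag [8] and Hanneke, Livni and Moran [12] combine such parameters with the K-dimension, but a gap remains between their upper and lower bounds. This leaves two questions. Is there a better dimension? And how hard is it to play the game optimally, or nearly so?

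We address both by determining the complexity of the value. Our main result is that approximating it within $c\log N$ is **PSPACE**-hard for incidence matrices. Hence no dimension that can be evaluated in the polynomial hierarchy improves the known factor by more than a constant, unless that hierarchy equals **PSPACE**. The hardness of set cover [15] would not give this conclusion, since useful dimensions are often **NP**-hard themselves. Mossel and Umans [18] found a comparable drop in complexity for the VC dimension of circuits, at the factor 2.

The logarithmic factor uses a hypothesis class larger than $\mathcal C$. For proper learning we prove **PSPACE**-hardness within a constant factor, and **EXPSPACE**-completeness of the exact problem for circuits.

## 2 QUERY BOUND

Let $U$ be a finite universe and $\emptyset\ne\mathcal C\subseteq\mathcal H\subseteq\mathcal P(U)$. A *sample* is a set of points labeled "in" or "out". It *eliminates* a set if the set disagrees with one of its labels. Logarithms are binary unless written $\ln$.

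**Definition 2.1** *In each move the learner proposes some $H\in\mathcal H$, and the teacher returns a* counterexample*: a point together with the label that $H$ does not give it. The teacher is* honest *as long as the counterexamples do not eliminate all of $\mathcal C$. We write $EQ(\mathcal C,\mathcal H)$ for the largest number of counterexamples that an honest teacher can give against every learner, and $EQ(\mathcal C)$ for $EQ(\mathcal C,\mathcal C)$.*

We also call a counterexample a *mistake*. Proposing the remaining concepts one at a time shows that $EQ(\mathcal C,\mathcal H)<|\mathcal C|$. Littlestone's theorem says that $EQ(\mathcal C,\mathcal P(U))$ is the K-dimension of $\mathcal C$.

For example, let $\mathcal C$ consist of $n$ singletons. A learner who may propose the empty set makes at most one mistake. A proper learner has to propose some $\{x\}$, and the teacher replies that $x$ is out. Hence $EQ(\mathcal C)=n-1$.

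QUERY BOUND

*Instance:* Incidence matrices of classes $\mathcal C\subseteq\mathcal H$, and an integer $k$.

*Question:* Is $EQ(\mathcal C,\mathcal H)\ge k$?

PROPER QUERY BOUND is the special case $\mathcal H=\mathcal C$. In its circuit version, $k$ is written in binary and a circuit $C$ describes the class of all sets $\{x:C(i,x)=1\}$.

Let $N$ be the number of entries in the matrices. We call approximation within a factor $\rho$ **PSPACE**-hard if it is **PSPACE**-hard, under m-reductions, to distinguish $EQ\le k$ from $EQ>\rho k$. Here are our results.

**Theorem 2.2** *There is a $c>0$ such that approximating $EQ(\mathcal C,\mathcal H)$ within a factor of $c\log N$ is* **PSPACE***-hard for incidence matrices.*

**Theorem 2.3** *There is an $\varepsilon>0$ such that approximating $EQ(\mathcal C)$ within a factor of $1+\varepsilon$ is* **PSPACE***-hard for incidence matrices.*

**Theorem 2.4** QUERY BOUND *and* PROPER QUERY BOUND *are* **PSPACE***-complete. The circuit version of* PROPER QUERY BOUND *is* **EXPSPACE***-complete.*

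The proofs also apply to learners. We regard a learner as a function from the matrices and the counterexamples so far to the next hypothesis.

**Corollary 2.5** *Let $\mathcal L$ be a learner that always makes at most $c\log N\cdot EQ(\mathcal C,\mathcal H)$ mistakes, or a proper learner that always makes at most $(1+\varepsilon)EQ(\mathcal C)$ mistakes. Then $\mathbf{PSPACE}\subseteq\mathbf{ZPP}^{\mathcal L}$.*

To see that the order of the factor in Theorem 2.2 is right, we recall the known upper bound. The *strong consistency dimension* is the least $s$ such that every sample eliminating all of $\mathcal H$ has a subsample of size at most $s$ eliminating all of $\mathcal C$. (A sample may contain both labels of a point.) The *greedy learner* proposes a hypothesis whose least informative counterexample eliminates as many remaining concepts as possible.

**Lemma 2.6 (Balcázar et al. [4])** *We have $s-1\le EQ(\mathcal C,\mathcal H)\le s\ln|\mathcal C|$, and the greedy learner makes at most $s\ln|\mathcal C|$ mistakes.*

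**Proof** Some sample eliminates $\mathcal H$ although no $s-1$ of its elements eliminate $\mathcal C$. A teacher who draws counterexamples from it stays honest for $s-1$ moves.

Now suppose that every hypothesis has a counterexample eliminating less than a $1/s$ fraction of the remaining concepts. These counterexamples eliminate $\mathcal H$, but no $s$ of them eliminate $\mathcal C$, which is impossible. So each mistake of the greedy learner multiplies the number of remaining concepts by at most $1-1/s$. $\diamondsuit$

The greedy learner runs in polynomial time, and the statement $s\ge k$ is in $\mathbf{\Sigma_2^p}$. Thus the complexity of approximation drops from **PSPACE** to the polynomial hierarchy at a factor of order $\log N$.

## 3 PROPER QUERY BOUND is complete for PSPACE

We start with a game in which all counterexamples are negative. The *hitting game* is played on a class $\mathcal D$ of nonempty sets. The learner names a set that contains no marked point, and the teacher marks one of its points. The game ends when every set is *hit*, that is, contains a marked point. Let $G(\mathcal D)$ be the largest number of moves the teacher can force. For the closed neighborhoods of a graph this is the indicated domination game of [6].

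**Lemma 3.1 (Disjoint copies)** *Let $\mathcal C$ be the union of $L=|\mathcal D|+2$ copies of $\mathcal D$ on disjoint universes. Then*
$$L\,G(\mathcal D)-1\le EQ(\mathcal C)\le L\,G(\mathcal D)+L-2.$$

**Proof** The teacher plays the hitting game optimally in each copy and labels the marked points "out". If a hypothesis is already hit, he repeats an earlier counterexample. As long as fewer than $L\,G(\mathcal D)$ points are marked, some copy is unfinished, so he is honest.

The learner plays the hitting game optimally in one copy after another. She receives at most $L\,G(\mathcal D)$ negative counterexamples in this way. A positive counterexample leaves at most $|\mathcal D|$ concepts, after which she makes at most $|\mathcal D|-1$ further mistakes. $\diamondsuit$

There are two difficulties in coding quantifiers. The teacher need not respect the learner's choices, so we arrange that ignoring one costs him a move. The learner controls the order of play, so we let the teacher win whenever he can predict one of her choices.

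**Lemma 3.2** *Let $\Psi=(\forall a_1)(\exists b_1)\cdots(\forall a_n)(\exists b_n)\,\varphi$ with $\varphi$ in disjunctive normal form. In polynomial time we can build a class $\mathcal D$ such that $\Psi$ is true if and only if $G(\mathcal D)\ge 5n+6$.*

**Proof** Introduce variables $a_{n+1}$, $c_1,\dots,c_{n+1}$ and $g_1,\dots,g_n$. Obtain $\varphi'$ from $\varphi$ by adding the terms $g_i\wedge c_{i+1}$ and $\neg g_i\wedge\neg c_{i+1}$ for $i\le n$.

There are $n+1$ rounds. A learner's choice in round $i$ is a value $v\in\{0,1\}^2$ for $(a_i,c_i)$. A teacher's choice $y$ is a value for $(b_i,g_i)$ if $i\le n$, and a term of $\varphi'$ if $i=n+1$. The points are $p_{i,v}$, $z_{i,v,y}$, $q_i$ and $w$. We say that $z_{i,v,y}$ *contradicts* a term $T$ if the truth values in $v$ and $y$ falsify a literal of $T$. The class $\mathcal D$ consists of the sets
$$\begin{aligned}
A_{i,v}&=\{p_{i,v}\}\cup\{z_{i,v',y}:\text{all }v',y\},\\
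B_{i,v}&=\{p_{i,v},q_i\}\cup\{z_{i,v',y}:v'\ne v\},\\
E_{v,T}&=\{w,p_{n+1,v}\}\cup\{z_{n+1,v',T'}:(v',T')\ne(v,T)\}\cup\{z:z\text{ contradicts }T\},
\end{aligned}$$
where $T$ ranges over the terms of $\varphi'$.

Suppose $\Psi$ is true. The teacher answers any set $E_{v,T}$ with $w$. The first three times that a set $A_{i,v}$ or $B_{i,v}$ of round $i$ is named, he marks $p_{i,v}$. One value $v_i$ then remains. He answers $B_{i,v_i}$ with $q_i$. He answers $A_{i,v_i}$ with a point $z_{i,v_i,y}$, and we say that this *closes* round $i$. Neither of these two answers hits the other set, so every round takes five moves.

He chooses $b_i$ by a winning strategy for $\Psi$ as long as the rounds close in the order $1,2,\dots$, and arbitrarily otherwise. He sets $g_i=c_{i+1}$ if round $i+1$ is already closed, and $g_i=0$ if not. When round $n+1$ closes he chooses a term $T$ as follows.

- If another round is still open, let $i$ be the largest such round. If all are closed but not in order, let $i$ be a round that closed after round $i+1$. In both cases he takes the added term which says that $g_i$ and $c_{i+1}$ both have the value already given to $c_{i+1}$.
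- If all rounds closed in order, he takes a true term of $\varphi$.

None of the points that he marks in the rounds contradicts $T$, and none lies in $E_{v_{n+1},T}$. Hence $w$ gets marked as well, and the game lasts $5n+6$ moves.

Suppose $\Psi$ is false. The learner plays the rounds in order. In round $i$ she takes $a_i$ from a winning strategy for the universal player and sets $c_i=1-g_{i-1}$. (The values $c_1$ and $a_{n+1}$ are arbitrary.) Call this choice $v_i$. Skipping sets that are already hit, she names the sets $A_{i,v}$ with $v\ne v_i$, then $A_{i,v_i}$, and then the sets $B_{i,v}$.

The sets $A_{i,v}$ take at most four moves. Afterwards either all four points $p_{i,v}$ are marked and no $B_{i,v}$ is left, or some $z_{i,v,y}$ is marked and at most $B_{i,v}$ is left. So the round takes at most five moves. It takes five only if the fourth marks a point $z_{i,v_i,y}$, and this $y$ is the teacher's choice. After a shorter round she continues with arbitrary choices.

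For the same reason, at most one set $E_{v,T}$ is left after round $n+1$. So $5n+6$ moves require that every round takes five moves and that the choices made satisfy $T$. But these choices falsify $\varphi'$. $\diamondsuit$

**Proof of Theorem 2.4** We can reject if $k\ge|\mathcal C|$. Otherwise $EQ(\mathcal C,\mathcal H)\ge k$ describes a game of polynomial length, so QUERY BOUND is in **PSPACE**. By Lemmas 3.1 and 3.2, $\Psi$ is true if and only if $EQ(\mathcal C)\ge L(5n+6)-1$. This proves hardness of the proper case.

The circuit version is in **EXPSPACE**, since we can write out the matrix. Every language in **EXPSPACE** is accepted in alternating exponential time [7]. Quantify the choices of the machine, then quantify its tableau universally, and let $\varphi$ say that the tableau has a local error or accepts. After adding dummy variables we have an exponentially long formula of the shape required by Lemma 3.2.

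Whether a given literal occurs in a given term can be decided in polynomial time from their indices. The same is then true of membership of a point in a concept of $\mathcal C$. Let unused concept indices repeat one of the concepts, and let unused points belong to none. We obtain a circuit for $\mathcal C$, and the threshold in binary, in polynomial time. $\diamondsuit$

## 4 Approximating QUERY BOUND is hard for PSPACE

Probabilistically checkable debates [9] are the usual source of **PSPACE**-hard approximation problems. They have a fixed order of moves. Our learner chooses the order, and an approximately optimal learner can also afford to try many lines of play.

We therefore let the teacher write down a game tree on demand, giving fresh names to its positions. The adversary of Atserias and Müller [3] works in a similar way. If the learner has a winning strategy, she can force the teacher into contradictions. By backing up after each one, as in Schulman's interactive coding [22], she obtains them at constant amortized cost. Blocks in the style of Lund and Yannakakis [15] make each contradiction worth $\Omega(\log N)$ moves.

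We use three known results. The first is the proof of $\mathbf{IP}=\mathbf{PSPACE}$, run over a large field of characteristic two, with the prover's messages sent one bit at a time.

**Lemma 4.1 (Shamir [23], Shen [24])** *With a quantified Boolean formula $\Psi$ of length $n$ we can associate a game of $r=\mathrm{poly}(n)$ rounds. In each round the prover plays a bit $a$ and receives a reply $b\in\{0,1\}^r$. Whether a complete play is* won *can be decided in polynomial time, and:*

- *If $\Psi$ is true, the prover has a strategy that wins against all replies.*
- *If $\Psi$ is false, there is a set of* doomed *positions that contains the empty position and no won play. For every incomplete doomed position $\pi$ and every $a$, the position $\pi ab$ is doomed for all but a $2^{-n}$ fraction of the replies $b$.*

The doomed positions are those in which a check has failed or the current claim is false.

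**Lemma 4.2 (PCPs of proximity [5, 10])** *For every $\eta>0$ there are a $\gamma>0$ and a polynomial-time algorithm that turns a circuit into a 3-CNF $\psi$ over its inputs and auxiliary variables, with the following properties. Every accepted input extends, in polynomial time, to a satisfying assignment of $\psi$. If an input differs from every accepted input in at least an $\eta$ fraction of its bits, then every extension of it violates at least a $\gamma$ fraction of the clauses.*

**Lemma 4.3 (Naor, Schulman and Srinivasan [19])** *For $k\le V$ there is a set of at most $2^kk^{O(\log k)}\log V$ assignments to $V$ Boolean variables that shows all $2^k$ patterns on every $k$ variables. It can be built in time polynomial in $V$ and this bound.*

Fix a polynomial-time binary code $\mathrm{Enc}$ of constant rate and relative distance $\delta>0$. Let $\gamma\le\delta$ be a constant as in Lemma 4.2 for $\eta=\delta/8$. Fix $\Delta\ge2$ such that on any number of vertices there is an *expander*: a multigraph of degree less than $\Delta$ in which every set of $j$ vertices, at most half of all, has at least $j$ outgoing edges.

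Let $\Psi$ have length $n$, which we may assume is large. The construction has two parameters, $R$ and $t$.

**Records.** A *name* is a number in $\{1,\dots,R^2\}$. A *record* is a pair $(u,\pi)$ of a name and a position. A *slot* is either the *root* or a pair $(u,a)$ of a name and a bit. We write slots and records as strings of one common length, and agree on a way of reading every such string as a slot and as a record. A record in the root slot is always read as $(1,\text{empty position})$.

A record $\rho'$ in slot $\sigma'$ *fits* a record $\rho$ in slot $\sigma$ if the following implication holds:

> if $\sigma'=(u,a)$ and $\rho=(u,\pi)$ with $\pi$ incomplete, then the position in $\rho'$ has the form $\pi ab$ and is not a won play.

**Clauses.** Consider a circuit that accepts exactly the strings
$$(\mathrm{Enc}(\sigma),\mathrm{Enc}(\rho),\mathrm{Enc}(\sigma'),\mathrm{Enc}(\rho'))$$
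for which $\rho'$ in $\sigma'$ fits $\rho$ in $\sigma$. We take $\mathrm{Enc}$ to be linear, so that codewords are easy to recognize and invert. Lemma 4.2 gives a formula $\psi(F,X,F',X',Y)$ with auxiliary variables $Y$ and, say, $S$ clauses.

As long as $R^2\le 2^n$, the number $S$ is bounded by a polynomial in $n$ that does not depend on $R$. We can therefore fix $R$, polynomial in $n$, such that
$$R\ge n\qquad\text{and}\qquad\sqrt R\ge 2\Delta S(r+1).$$

Take variables $X_\sigma$ for every slot and $Y_{\sigma,\sigma'}$ for every ordered pair of slots, and put
$$\psi_{\sigma,\sigma'}=\psi(\mathrm{Enc}(\sigma),X_\sigma,\mathrm{Enc}(\sigma'),X_{\sigma'},Y_{\sigma,\sigma'}).$$
The total number $V$ of variables is polynomial in $n$.

**Blocks and questions.** Let $\mathcal A$ be the set of assignments given by Lemma 4.3 for $k=3t$. There are $R$ *blocks*, and block $\beta$ consists of the *elements* $(\beta,\alpha)$ with $\alpha\in\mathcal A$. There are two kinds of *questions*.

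- A variable question consists of a variable $x$ and a set of at most $\Delta$ blocks, which it *addresses*. It has two answers, $e=0$ and $e=1$. Answer $e$ *covers* the elements $(\beta,\alpha)$ of these blocks for which $\alpha(x)\ne e$.
- A clause question consists of a clause of some $\psi_{\sigma,\sigma'}$ and one block $\beta$, which it addresses. It has one answer, which covers the elements $(\beta,\alpha)$ for which $\alpha$ violates the clause.

Answers to different questions are distinct objects. There are polynomially many questions. The learner asks them and the teacher picks the answers.

A block is *covered* if all its elements are. This happens if two questions addressing the block give different values to one variable. It also happens if the block is addressed by a clause question and by variable questions whose answers falsify every literal of that clause.

**Lemma 4.4 (The learner)** *If $\Psi$ is true, the learner can cover all but at most $\sqrt R$ blocks with at most $Q=\lceil 9R/\gamma\rceil$ questions.*

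**Proof** The learner keeps a stack of *frames*, each belonging to a slot and *reserving* some blocks. A block is *free* if it is neither covered nor reserved.

Suppose the top frame belongs to $\sigma$. She builds a new frame for a slot $\sigma'$ as follows. She makes one *copy* for every occurrence in $\psi$ of a variable of $X$, $X'$ or $Y$. The copies for the $i$th variable of $X$ and the $i$th variable of $X'$ together form one *cloud*, and all stand for the $i$th variable of $X_{\sigma'}$. The copies for a variable of $Y$ form a cloud that stands for the corresponding variable of $Y_{\sigma,\sigma'}$. As in [20], she puts an expander on each cloud.

The new frame reserves one free block for each expander edge and one for each of the $S$ clauses of $\psi$. These are at most $2\Delta S$ blocks. For each copy she asks one variable question. If the copy comes from clause $j$, the question addresses

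- the blocks of the edges at that copy, and
- the $j$th clause block of the new frame if the copy comes from $X$, or the $j$th clause block of the frame below if it comes from $X'$ or $Y$.

Finally, for every $j$ she asks the $j$th clause of $\psi_{\sigma,\sigma'}$, addressed to the $j$th clause block of the frame below. A frame costs at most $4S$ questions.

Take the majority answer in each cloud, using 0 for a tie or an empty cloud. This gives values to $X_{\sigma'}$. The record of the frame is obtained by decoding them to a nearest codeword. Whenever the stack is empty she builds a frame for the root in the same way, omitting the copies from $Y$ and everything else that refers to a frame below.

Her strategy maintains the following invariant. The record $(u,\pi)$ of the $i$th frame on the stack has an incomplete position of $i-1$ rounds from which the prover can force a win. The root frame satisfies it.

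Given the record $(u,\pi)$ on top, she picks a winning move $a$ and builds a frame for the slot $(u,a)$. If the new record fits the old one, she keeps the new frame. Its position $\pi ab$ is winning for the prover and is not a won play, so it is incomplete and the invariant holds. If the record does not fit, we speak of a *failure*. She then discards both the new frame and the one below it, and cancels their reservations.

We claim that at a failure at least $\gamma S$ blocks reserved by these two frames are covered. Evaluate $\psi$ with $F=\mathrm{Enc}(\sigma)$ and $F'=\mathrm{Enc}(\sigma')$, the majority values of the lower frame for $X$, and those of the upper frame for $X'$ and $Y$. In at least one of its four parts, any accepted input has a codeword other than the one we decoded. So it differs from our input in at least a $\delta/8$ fraction of the bits. Hence at least $\gamma S$ clauses are violated.

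Let $\mu$ be the number of copies in the two frames whose answer differs from the majority of their cloud. By expansion, at least $\mu$ edges join copies with different answers, and their blocks are covered. At least $\gamma S-\mu$ of the violated clauses involve no such copy, and their blocks in the lower frame are covered too. This proves the claim.

A covered block is never reserved again, so there are at most $R/(\gamma S)$ failures. Between steps the stack holds at most $r$ frames. She therefore builds at most $2R/(\gamma S)+r$ frames and asks at most $8R/\gamma+4Sr\le Q$ questions. She stops when fewer than $2\Delta S$ blocks are free. At that point at most $2\Delta S(r+1)\le\sqrt R$ blocks are not covered. $\diamondsuit$

**Lemma 4.5 (The teacher)** *There is a randomized polynomial-time teacher with the following properties on any adaptively chosen sequence of at most $R^2/5$ questions.*

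- *Unless he* gives up*, no block addressed by fewer than $t$ questions is covered.*
- *If $\Psi$ is false, he gives up with probability at most $R^2 2^{-n}$. If he may choose his random strings as he goes, he need never give up.*

**Proof** The teacher attaches positions $\pi(u)$ to names, starting with the empty position for the name 1. A position is never changed once attached. He fills a slot the first time a question mentions it. The root gets the record $(1,\pi(1))$.

To fill a slot $(u,a)$, he first attaches the empty position to $u$ if $u$ has none. If $\pi(u)$ is complete, the record is $(u,\pi(u))$. Otherwise he draws a random reply $b$, and gives up if $\pi(u)ab$ is a won play. If it is not, he attaches $\pi(u)ab$ to an unused name $u'$, and the record is $(u',\pi(u'))$. A question mentions at most two slots and so uses at most four new names. Hence the names do not run out.

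Every record has the form $(u,\pi(u))$, so for any two filled slots the record in one fits the record in the other. He gives $X_\sigma$ the encoding of the record in $\sigma$. When a question first concerns $Y_{\sigma,\sigma'}$ or a clause of $\psi_{\sigma,\sigma'}$, he gives $Y_{\sigma,\sigma'}$ values that satisfy $\psi_{\sigma,\sigma'}$. He answers variable questions according to these values.

If fewer than $t$ questions address a block $\beta$, they involve fewer than $3t$ variables. Some $\alpha\in\mathcal A$ agrees with the teacher on all of them, and $(\beta,\alpha)$ is not covered.

If $\Psi$ is false, he does not give up as long as all attached positions are doomed. He draws at most $R^2$ replies, and each leaves the doomed positions with probability at most $2^{-n}$. In particular he can always choose one that does not. $\diamondsuit$

**Proof of Theorem 2.2** Let $t=\lfloor(\log R)/10\rfloor$. Then $m=t|\mathcal A|\le R^{0.3+o(1)}\le\sqrt R$.

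The universe contains one point for each answer. For each element $(\beta,\alpha)$ there are $t$ concepts. Each consists of all answers that cover $(\beta,\alpha)$, together with a private point of its own. Thus every block has $m$ concepts. The class $\mathcal H$ consists of these concepts and, for every question, the set of its answers.

Suppose $\Psi$ is true. The learner follows Lemma 4.4, proposing questions as hypotheses. A negative counterexample is an answer to the question, and it eliminates the concepts of the elements it covers. If all counterexamples are negative, at most $m\sqrt R$ concepts remain at the end. If one is positive, at most $\Delta m$ remain at once. In either case she then proposes the remaining concepts one at a time. Hence
$$EQ(\mathcal C,\mathcal H)\le Q+R=O(R).$$

Suppose $\Psi$ is false. The teacher gives only negative counterexamples. He answers questions as in Lemma 4.5, and answers a concept with its private point, which we count as addressing its block. After fewer than $Rt/\Delta$ moves some block has been addressed fewer than $t$ times. It has an element that is not covered, and one of the $t$ concepts of that element has not been eliminated. Hence he is honest, and
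$$EQ(\mathcal C,\mathcal H)\ge Rt/\Delta-1=\Omega(R\log R).$$

The matrices can be built in polynomial time. Since $R\ge n$, we have $\log R=\Omega(\log N)$. $\diamondsuit$

A proper learner cannot propose a question. Instead we let her spell it out through choices like those in Lemma 3.2, protected by the code.

**Proof of Theorem 2.3** This time let $t=\lceil 4Q\Delta/R\rceil$. This is bounded by a constant, so $|\mathcal A|=O(\log n)$. Assign distinct codewords to the questions, of a common length $W=O(\log n)$ with $W\ge|\mathcal A|$. A word $v\in\{0,1\}^W$ *stands for* the question whose codeword is nearest, with ties broken in a fixed way.

Define a class $\mathcal D$ of polynomial size by
$$\begin{aligned}
A_{i,v}&=\{p_{i,k,v_k}:k\le W\}\cup\{z_{i,v',y}:\text{all }v',y\},\\
B_{i,v,j}&=\{p_{i,k,v_k}:k\le W\}\cup\{z_{i,v',y}:v'\ne v\}\cup\{q_{i,j}\},\\
E_{\beta,\alpha,j}&=\{z_{i,v,y}:y\text{ covers }(\beta,\alpha)\}\cup\{w_{\beta,j}\}.
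\end{aligned}$$
Here $1\le i\le 2Q$ numbers the rounds, $1\le j\le W$, and the index $y$ of $z_{i,v,y}$ ranges over the answers to the question that $v$ stands for. Put $G_0=2Q(2W+1)$. Call coordinate $k$ of round $i$ *touched* if $p_{i,k,0}$ or $p_{i,k,1}$ is marked.

Suppose $\Psi$ is false. When $A_{i,v}$ or $B_{i,v,j}$ is named and round $i$ has an untouched coordinate $k$, the teacher marks $p_{i,k,v_k}$. After $W$ such moves one word $v$ remains. He answers $B_{i,v,j}$ with $q_{i,j}$, and $A_{i,v}$ with $z_{i,v,y}$, where $y$ is given by Lemma 4.5. So every round takes $2W+1$ moves. He answers $E_{\beta,\alpha,j}$ with $w_{\beta,j}$.

In all he answers $2Q$ questions, so at most $2Q\Delta/t\le R/2$ blocks are covered. In each of the other blocks all $W$ points $w_{\beta,j}$ must be marked. Hence
$$G(\mathcal D)\ge G_0+WR/2.$$

Suppose $\Psi$ is true. The learner plays the rounds in order. Let $u$ be the codeword of her next question from Lemma 4.4, or any of the assigned codewords if that strategy has finished. She repeatedly names the set $A_{i,v}$ for which $v$ agrees with $u$ exactly on the touched coordinates. This goes on until the teacher marks a second point in a touched coordinate, or marks some $z_{i,v',y}$. She then names the sets $B_{i,v',j}$ that are not yet hit. The round takes at most $2W+1$ moves.

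Call the round *good* if her naming of the sets $A_{i,v}$ ends with a point $z_{i,v',y}$ such that $v'$ stands for her question. She then takes $y$ as its answer. If the round is not good, she tries the same question in the next round. There are three ways in which a round can fail to be good.

- The teacher marks a second point in a touched coordinate. This hits all sets of the round, which takes at most $W+1$ moves.
- The word $v'$ differs from $u$ on a touched coordinate. Again all sets of the round are hit after at most $W+1$ moves.
- The word $v'$ agrees with $u$ on the touched coordinates but stands for another question. Then at least $\delta W/2$ coordinates were untouched when $z_{i,v',y}$ was marked.

In each case the round takes at most $2W+1-\delta W/2$ moves.

At the end she names the remaining sets $E_{\beta,\alpha,j}$. A covered block needs no moves. Any other block needs at most $|\mathcal A|+W\le2W$, since each move disposes of one $\alpha$ or one $j$. If at least $Q$ rounds are good, the game lasts at most $G_0+2W\sqrt R$ moves. Otherwise it lasts at most $G_0-Q\delta W/2+2WR\le G_0$ moves, because $Q\ge 9R/\delta$. Hence
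$$G(\mathcal D)\le G_0+2W\sqrt R.$$

Since $G_0=O(WR)$, the two bounds differ by a constant factor greater than one. Lemma 3.1 carries this gap over to $EQ(\mathcal C)$. $\diamondsuit$

**Proof of Corollary 2.5** Let $\rho$ be the factor in question. In both reductions there is a number $k$ such that $EQ\le k$ if $\Psi$ is true. Both proofs also describe a teacher who runs in randomized polynomial time. In the proper case he uses Lemma 4.5 separately in each copy of $\mathcal D$. Whether or not $\Psi$ is true, he honestly gives more than $\rho k$ counterexamples unless he gives up.

Let him play against $\mathcal L$ for that many moves, and accept if he gives up. If $\Psi$ is true he must give up, since $\mathcal L$ makes at most $\rho k$ mistakes. If $\Psi$ is false he gives up with probability at most $\mathrm{poly}(n)2^{-n}$. Hence $\mathbf{PSPACE}\subseteq\mathbf{coRP}^{\mathcal L}$. The corollary follows because **PSPACE** is closed under complement. $\diamondsuit$

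## 5 Comparison between the models

For incidence matrices, the K-dimension lies in **NP** because the teacher's strategy is a tree with at most one leaf per concept. The optimal number of membership queries also gives a problem in **NP**, because there the learner's strategy is such a tree (compare Hyafil and Rivest [13]). By Theorem 2.4, neither player of Angluin's game always has a short certificate that can be checked in polynomial time, unless $\mathbf{NP}=\mathbf{PSPACE}$.

For circuits the difference is unconditional. The K-dimension is **PSPACE**-complete [21], while the proper mistake bound is **EXPSPACE**-complete. By the space hierarchy theorem, the second problem does not reduce to the first in polynomial time.

Theorem 2.2 applies in particular to any polynomial-time formula in the strong consistency dimension, the K-dimension, the VC dimension and the sizes of the classes. Unless the polynomial hierarchy equals **PSPACE**, no such formula determines $EQ(\mathcal C,\mathcal H)$ within a factor of $o(\log N)$.

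For proper learning we have not located the factor at which the complexity drops. It lies between $1+\varepsilon$ and $O(\log N)$. The construction for Theorem 2.3 cannot give a large factor, since the teacher can always ignore the questions at the price of the moves spent on spelling them. We also leave open the complexity of the game in which equivalence and membership queries are both allowed.
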